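# The Capacitated Deadline Routing Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vehicle routing, Deadlines, Orienteering, Approximation algorithms

**Abstract.** In the Capacitated Deadline Routing Problem, every customer of an undirected metric graph has a demand and its own deadline. All customers must be served on time by as few capacitated vehicles as possible, starting from a common depot. Suppose that distances and deadlines are integers, and let $R$ be the largest amount by which a deadline exceeds the customer's distance from the depot. Known results on regret-bounded routing give an $O(\log R)$-approximation.

We give a polynomial time $2^{O(\sqrt{\log\log R})}$-approximation algorithm that violates no deadline and no capacity. The same bound holds for the integrality gap of the set covering relaxation. For $n$ customers and polynomially bounded data, the ratio is smaller than every positive power of $\log n$. The result extends to service times, to a common return time, and to the School Bus Problem with individual regret bounds.

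## 1. Introduction

An instance of the Capacitated Deadline Routing Problem (CDRP) consists of a depot $s$, a set $V$ of $n$ customers, and a symmetric metric $d$ on $V\cup\{s\}$ with positive integer distances. Customer $v$ has an integer deadline $D(v)\ge d(s,v)$ and a demand $r(v)\le C$, where $C$ is the vehicle capacity. A *route* is a path starting at $s$. It is *punctual* if it reaches each of its customers $v$ after length at most $D(v)$. We look for the fewest punctual routes, each of total demand at most $C$, that cover $V$.

The *regret* of $v$ on a route is its arrival time minus $d(s,v)$, and the *slack* of $v$ is $D(v)-d(s,v)$. Let $R$ be the largest slack, or $4$ if that is larger.

Bock and Sanità [6] name three routing problems whose algorithms rest on orienteering: Deadline-TSP, the Distance-constrained Vehicle Routing Problem (DVRP), and the School Bus Problem. Using Capacitated Orienteering inside the set cover greedy algorithm, they obtain an $O(\log C)$-approximation for capacitated DVRP. CDRP brings the three problems together. Equal deadlines give DVRP, equal slacks give the School Bus Problem, and Deadline-TSP is the problem of finding one most profitable punctual route.

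The known approaches to CDRP lose at least a logarithm. One can choose routes greedily, or use a separate fleet for each of the $O(\log R)$ scales of slack. We show that the loss of $\log R$ can be avoided.

**Theorem 1.** *CDRP has a polynomial time $2^{O(\sqrt{\log\log R})}$-approximation algorithm. The guarantee holds relative to the optimum of the set covering relaxation.*

Individual deadlines cause a difficulty that equal slacks do not. With equal slacks, a route whose regret is twice too large can be cut into two feasible routes, so a rounding algorithm may lose constant factors in regret. In contrast, take customers $v_1,\dots,v_q$ with $d(s,v_i)=4^q$, $d(v_i,v_j)=4^{\max\{i,j\}}$, and slack $4^i-1$ at $v_i$. No punctual route contains two customers, yet a single route suffices once the slacks are doubled. Time lost in rounding therefore has to be recovered before the next deadline.

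Our main tool recovers it from the fractional solution itself. If a vehicle can gain time by changing between fractional routes, we use these changes to put vehicles ahead of schedule. If it cannot, the arrival times stay close to a single function of the customers, and rounding loses little time. A recursion finds for each customer a scale at which both conclusions are available. Vehicles that have used up their lead are exchanged for others and reused at larger scales, where their delay is negligible.

### 1.1. Related work

For equal slacks, Bock, Grant, Könemann and Sanità [5] gave a constant factor on trees and observed an $O(\log n)$ bound in general. Friggstad and Swamy [9] obtained the first constant factor in general metrics. Without capacities, the factor was later reduced to 10 [3], and Christalla and Traub [8] obtained 23 for asymmetric metrics.

Grouping customers by slack turns the algorithm of [9] into an $O(\log R)$-approximation for CDRP (Lemma 4). To our knowledge, this was the best bound in terms of $R$. For equal deadlines $D$, the $O(\min\{\log n,\log D\})$ bound of Nagarajan and Ravi [12] was followed by an $O(\log D/\log\log D)$ bound in [9].

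Deadline-TSP has a polynomial time $O(\log n)$-approximation by Bansal et al. [2], and a quasi-polynomial time constant factor approximation by Friggstad and Swamy [10]. Used greedily, they give ratios $O(\log^2 n)$ and $O(\log n)$ for CDRP, with the respective running times.

We borrow several ideas. The first two steps of Section 3.4 adapt the forest and flow rounding of [9], which builds on Blum et al. [4] and on Goemans and Williamson [11]. Section 4 combines the path decomposition of [10] with the deadline intervals of [2].

## 2. Approximation algorithm for general graphs

Logarithms have base 2. A *fractional cover* assigns nonnegative weights to punctual routes, ignoring capacities, so that each customer lies on routes of total weight at least 1. Its value is the sum of the weights. Theorem 1 follows from two results.

**Theorem 2.** *Given a fractional cover of value $k$, one can find in polynomial time $2^{O(\sqrt{\log\log R})}k$ punctual routes that cover $V$.*

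**Theorem 3.** *Given nonnegative customer profits, one can find in polynomial time a punctual route whose profit is within a factor $O(\log\log R)$ of the maximum.*

**Proof of Theorem 1.** Theorem 3 is an approximate separation oracle for the dual of the fractional cover LP. The standard ellipsoid argument (as in [9, Lemma 3.1]) gives a fractional cover within a factor $O(\log\log R)$ of optimal. Round it by Theorem 2, and keep each customer on one route only.

Now cut every route greedily into parts of demand at most $C$, and start each part from the depot. No arrival time increases. Two consecutive parts have total demand above $C$, so at most $2\sum_v r(v)/C$ routes are added. Both $\sum_v r(v)/C$ and the optimal value of a fractional cover are lower bounds on the capacitated set covering relaxation. □

We also need the known logarithmic bound.

**Lemma 4.** *A set of customers that has a fractional cover of value $k$ can be covered in polynomial time by $O(k\log R)$ punctual routes.*

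**Proof.** Friggstad and Swamy [9, Theorem 3.2] show the following for any common regret bound $\rho$. In polynomial time, one can cover all customers by routes of regret at most $\rho$, using at most 31 times the value of an optimal fractional cover by such routes.

Apply this to the customers of slack $0$, and to those with slack in $[\rho,2\rho)$ for each $\rho=1,2,4,\dots$. A punctual route restricted to the latter class has regrets below $2\rho$. Restarting it from the depot at its first customer of regret above $\rho$ gives two routes of regret at most $\rho$. So each class needs at most $62k$ routes. □

## 3. Rounding a fractional cover

Throughout this section,
$$h=\lceil\sqrt{\log\log R}\,\rceil,\qquad B=2^h,\qquad m=B^h\ge\log R .$$

Double all distances and replace $D(v)$ by $2D(v)+1$. This does not change which routes are punctual, and every punctual route now has one unit of time to spare.

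We may assume that the given cover uses at most $n$ routes, each of weight at most 1. Round the weights up to multiples of $1/n$ and make copies, so that every route has weight exactly $1/n$. This at most doubles the value, which we still call $k$. Note that $k\ge1$.

### 3.1. Configurations

A *schedule* $P$ is a sequence of distinct customers with times $t_P(v)\ge d(s,v)$, such that $t_P(v)-t_P(u)\ge d(u,v)$ whenever $v$ immediately follows $u$. Such a pair $(u,v)$ is an *arc* of $P$, of *duration* $t_P(v)-t_P(u)$. The schedule is punctual if $t_P(v)\le D(v)$ for all its customers. Every schedule has weight $1/n$, and copies are treated as different objects, as are their arcs. A subsequence of a schedule keeps its times.

A family of schedules is *$U$-smooth* if there is a function $\varphi$ on the customers such that the *offsets* $o_P(v)=t_P(v)-\varphi(v)$ satisfy, for every member $P$,
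$$0\le o_P(v)\le U\quad(v\in P),\qquad \sum_{(u,v)\text{ arc of }P}|o_P(v)-o_P(u)|\le U .$$
Smoothness is preserved by taking subsequences.

A *configuration of span $L$* consists of:

- disjoint sets of customers $J_a$, called *blocks*, whose indices $a\in\{0,\dots,m-L\}$ differ pairwise by at least $L$;
- punctual schedules on these customers, called *lanes*, of total weight at most $k$, each visiting the blocks in increasing order.

The nonempty part of a lane in one block is a *portion*. The *mass* $\mu$ is the total weight of all portions, so $\mu\le mk$.

A *fleet* is a finite set of weighted vehicles that leave the depot at time 0 and may wait. A vehicle may be divided into copies that share its weight. A fleet *performs* a family of schedules, each lying in one block, if every schedule is followed at its prescribed times by vehicles of at least its weight. Each vehicle may be assigned at most one schedule per block, and must handle the blocks in increasing order. Fleets appear only in the analysis.

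A configuration must satisfy three conditions, with parameters $\gamma$ (the *coverage*) and $W$.

- **(C1)** Every customer of the configuration lies on lanes of weight at least $\gamma$.
- **(C2)** The portions in block $a$ are $U_a$-smooth, where $U_a=2^{a+L+3}$, and the function $\varphi$ is known.
- **(C3)** A fleet of weight at most $W$ performs all portions ahead of time, those in block $a$ by $2^a$.

Deleting customers from lanes preserves (C2) and (C3).

We will twice divide the blocks into $g=\log m+10$ *groups*, each taking every $g$-th block. Two blocks $a<a'$ of one group satisfy $a'\ge a+L+g-1$. Hence $2^{a'}\ge64mU_a$, and
$$(m+2)\,U_a\le 2^{a'}/4 .\tag{1}$$

The next two lemmas drive the algorithm. Both constructions take polynomial time.

**Lemma 5.** *Consider a configuration whose span $L>1$ is a power of $B$. Its customers can be distributed among the following configurations, which satisfy (C3) with $W+O(B^3k\log m)$ in place of $W$:*

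1. *one of span $L$, coverage $\gamma/3$ and mass at most $\mu/B$;*
2. *one of span $L/B$, coverage $\gamma/3$ and mass at most $B\mu$;*
3. *at most $2B$ of span $1$, coverage $\gamma/(3B)$ and mass at most $\mu$.*

**Lemma 6.** *Given a configuration of span 1, one can find $O(B(W+k)\log m/\gamma)$ punctual routes such that the customers they miss form a configuration of span 1, coverage $\gamma/2$ and mass at most $\mu/B$, with the same $W$.*

**Proof of Theorem 2.** Start with one block $J_0=V$ of span $m$. The lanes are the routes of the cover, with all arrival times increased by 1. Conditions (C1) and (C3) hold with $\gamma=1$ and $W=k$. For $\varphi(v)=d(s,v)$, the offsets are nondecreasing along each lane and lie in $[1,2R+1]$, which gives (C2).

Apply Lemmas 5 and 6 recursively, and stop at any configuration of mass at most $k/m$. Its portions, scaled by $1/\gamma$, form a fractional cover of its customers of value at most $k/(m\gamma)$. Lemma 4 covers these customers with $O(k/\gamma)$ routes.

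On any branch of the recursion, outcome 2 of Lemma 5 occurs at most $h$ times, and multiplies the mass by at most $B^h=m$ in total. Outcome 3 occurs at most once. Every other step divides the mass by at least $B$, so there are at most $2h$ of them. Thus every configuration has
$$\gamma\ge3^{-(3h+1)}/B=2^{-O(h)},\qquad W=O(hB^3k\log m)=2^{O(h)}k .$$

The configurations reached without outcome 3 form a binary tree of depth at most $3h$. Each starts at most $2B$ further chains of length $O(h)$. So there are $2^{O(h)}$ configurations, and each contributes $2^{O(h)}k$ routes. □

### 3.2. Gaining time by changing lanes

The next lemma cuts every schedule in two. Apart from a few exceptions, the first parts are smooth. The second parts can be reached early, without overloading any arc. Moving along an arc always takes its duration.

**Lemma 7.** *Let $\mathcal P$ be a family of schedules, $S>0$ and $c\ge1$. In polynomial time, one can mark at most $8|\mathcal P|/c$ schedules and cut each $P\in\mathcal P$ into a prefix $P^-$ and a suffix $P^+$, possibly empty, with the following properties.*

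*(a) Let $P^\circ\supseteq P^-$ consist of those $v\in P$ for which some $Q\in\mathcal P$ has $v\in Q^-$ and $t_P(v)\le t_Q(v)+S$. The schedules $P^\circ$ with $P$ unmarked are $4S$-smooth, with a function $\varphi$ that we compute.*

*(b) For every nonempty $P^+$ there is a probability distribution over walks along arcs of $\mathcal P$. Each walk starts at the first customer of some schedule, at the scheduled time. It reaches the beginning of $P^+$ at least $S$ early and then follows $P^+$ to its end. In expectation, summed over all $P$, each schedule is the start of at most $13c$ walks and each arc is used at most $13c$ times.*

**Proof.** The *elements* are all arcs, together with one *entry* for each schedule. A *ride* starts at any customer $u$ of any schedule $Q$ at time $t_Q(u)$, using the entry of $Q$. It then follows a sequence of arcs, possibly of different schedules. Given prices on the elements, the price of a ride is the sum over the elements it uses.

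We run $N$ iterations. Iteration $j$ has a probability vector $p^j$ on the elements, and prices $y^j=p^j|\mathcal P|/c$. Round these prices down to multiples of $1/n$. For each $P$, let $i_j(P)$ be the position of the first customer $v$ of $P$ that a ride of rounded price at most 1 reaches by time $t_P(v)-S$. Put $i_j(P)=|P|+1$ if there is none. This is a shortest path computation on pairs (customer, rounded price).

Whenever such a ride exists, choose one without repeated customers. It uses at most $n$ elements, so its true price is at most 2. If $f^j_e\le|\mathcal P|$ is the number of chosen rides that use $e$, then $\sum_e p^j_ef^j_e\le2c$.

We choose the vectors $p^j$ by the multiplicative weights rule [1]. For payoffs in $[0,|\mathcal P|]$ and a polynomial number $N$ of iterations, it guarantees for every element $e$ that
$$\frac1N\sum_j f^j_e\le 1+\frac1N\sum_j\sum_{e'}p^j_{e'}f^j_{e'}\le2c+1 .$$
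Let $P^+$ begin at a median of the positions $i_1(P),\dots,i_N(P)$.

For (b), choose uniformly one of the at least $N/2$ iterations in which $i_j(P)$ is at most this median. Extend its ride backwards to the beginning of the schedule on which it starts, and forwards along $P$ to the end. In expectation, the rides use each element at most $2(2c+1)$ times. The backward extensions add at most the same amount to each arc, and the forward extensions add at most 1. The total is $8c+5\le13c$.

For (a), use the average prices $y=\frac1N\sum_jy^j$, which sum to $|\mathcal P|/c$. Mark a schedule if its entry and arcs together cost more than $1/8$.

If $v\in Q^-$, then a ride that reaches $v$ by time $t_Q(v)-S$ costs more than 1 in at least half of the iterations. Its $y$-price therefore exceeds $1/2$. By the definition of $P^\circ$,
$$\text{no ride of $y$-price at most }\tfrac12\text{ reaches a customer }v\in P^\circ\text{ before time }t_P(v)-2S.\tag{2}$$

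Call the arcs of the unmarked schedules $P^\circ$ *links*. A link stands for a subpath of $P$, and has its duration and its price, which is at most $1/8$. Define
$$\varphi(v)=\min\{\,t_Q(u)+\operatorname{duration}(X)+8S\,y(X)\,\},$$
where $Q$ is unmarked, $u\in Q^\circ$, and $X$ is a possibly empty sequence of links from $u$ to $v$. Let $P$ be unmarked and $v\in P^\circ$. The empty sequence shows $o_P(v)\ge0$.

For the upper bound, cut any such $X$ greedily into at most $1+4y(X)$ parts of price at most $3/8$. Let $u=u_0,\dots,u_q=v$ be their endpoints. Choose unmarked schedules $Q_i$ with $u_i\in Q_i^\circ$, taking $Q_0=Q$ and $Q_q=P$. The part that starts at $u_i$, together with the entry of $Q_i$, is a ride of price at most $1/2$. By (2), its duration is at least $t_{Q_{i+1}}(u_{i+1})-t_{Q_i}(u_i)-2S$. Summing gives
$$t_Q(u)+\operatorname{duration}(X)\ge t_P(v)-2S\,(1+4y(X)),$$
and so $o_P(v)\le2S$.

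Finally, the definition of $\varphi$ implies that the offset drops by at most $8S\,y(e)$ along a link $e$. The total drop along $P^\circ$ is thus at most $S$. The total variation is the net change plus twice the total drop, which is at most $4S$. □

Because no arc is overloaded, the same vehicles can gain time in many blocks.

**Lemma 8.** *In a configuration, let $\mathcal P_a$ contain at most one subsequence of each portion in block $a$. Apply Lemma 7 to each $\mathcal P_a$, with a common $c$ and with $S=2^{\lambda_a+1}$, where $\lambda_a\ge a$. Then a fleet of weight $O(ck\log m)$ performs all suffixes $P^+$ ahead of time, those in block $a$ by $2^{\lambda_a}$.*

**Proof.** Let $K=13c$. We use weight at most $2Kk$ for each of the $g$ groups. Put vehicles of weight $K/n$ on every lane. We maintain that this weight reaches the beginning of each schedule of $\mathcal P_a$ at most $2^a$ late.

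Consider the flow that sends $K$ units along every schedule of $\mathcal P_a$, from a source at its beginning to a sink at its end. One unit stands for weight $1/n$. By Lemma 7(b), subtracting the walks leaves a nonnegative flow. Decompose it into source–sink paths and cycles, and discard the cycles. Send the vehicles along the walks and the paths. Every sink receives $K$ units, which then continue along its lane.

The vehicles on the walks for $P$ reach $P^+$ at least $2^{\lambda_a+1}-2^a\ge2^{\lambda_a}$ early. They perform $P^+$ as required and finish early.

Now consider a path from the first customer $u$ of $Q$ to the last customer $v$ of $P$. Use the offsets of (C2), and let $\Delta_e$ be the change of offset along an arc $e$. The duration of $e$ is $\Delta_e$ plus the change of $\varphi$. The delay at $v$ is therefore at most
$$2^a+o_Q(u)-o_P(v)+\sum_e\Delta_e\le2U_a+\sum_e|\Delta_e|,$$
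where the sums run over the path.

Over the whole flow, the quantities $|\Delta_e|$ add up to at most $K|\mathcal P_a|U_a$. So the paths with $\sum_e|\Delta_e|>mU_a$ carry weight at most $Kk/m$. Replace their vehicles by new ones, sent directly from the depot to the sinks. These arrive on time, and their total weight over all blocks is at most $Kk$. Every other vehicle is at most $(m+2)U_a$ late, so (1) restores the invariant. □

### 3.3. Reducing the span

**Proof of Lemma 5.** Put $L'=L/B$ and $c=8B^2$. In each block $a$, start with the family of all portions. For $b=B-1,\dots,1$, apply Lemma 7 to the current family with $S=2^{a+bL'+1}$, and call this *step $b$*. Set the marked schedules aside. For each unmarked $P$, declare $P^+$ a *piece of rank $b$* and keep $P^-$ for the next step. What remains after step 1 has rank 0.

The schedules set aside have total weight at most $8B\mu/c=\mu/B$. Ranks increase along each portion, and the pieces have two further properties.

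- The pieces of rank $b$ in block $a$ are $2^{a+(b+1)L'+3}$-smooth. This follows from Lemma 7(a) in step $b+1$, or from (C2) if $b=B-1$.
- For fixed $b\ge1$, a fleet of weight $O(B^2k\log m)$ performs all pieces of rank $b$ ahead of time, those in block $a$ by $2^{a+bL'}$. This is Lemma 8. For $b=0$, the fleet of (C3) does so.

Call a rank *heavy* at a customer $v\in J_a$ if the pieces of that rank through $v$ have weight at least $\gamma/(3B)$.

Suppose first that $v$ has at most one heavy rank. The ranks that are not heavy contribute less than $\gamma/3$. Hence the schedules set aside, or the pieces of a single rank $b$, cover $v$ with weight at least $\gamma/3$.

In the former case, $v$ goes to outcome 1, whose portions are the schedules set aside. In the latter case, $v$ goes to block $a+bL'$ of outcome 2, whose portions are the pieces of rank $b$ in block $a$. Here and below, portions are restricted to the customers of their new block. The two properties above give (C2) and (C3) for outcome 2.

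Now suppose that $v$ has heavy ranks $b'<b$. Put $\lambda=a+bL'$ and use the notation of step $b$. We assign $v$ to block $\lambda$ of one of two configurations of span 1, which are shared by all blocks $a$ for this value of $b$.

*Case 1: every piece $P^+$ of rank $b$ through $v$ has $v\in P^\circ$.* The first configuration takes these customers, with the pieces of rank $b$ as portions. After restriction, each portion is a subsequence of some $P^\circ$. So Lemma 7(a) gives (C2), and Lemma 8 gives (C3).

*Case 2: some such piece has $v\notin P^\circ$.* Then every prefix $Q^-$ through $v$ satisfies
$$t_Q(v)+2^{\lambda+1}<t_P(v)\le D(v).$$
The second configuration takes these customers. Its portions are the unmarked prefixes $Q^-$, restricted and then delayed by $2^\lambda$. They are punctual, and they still concatenate to lanes because the delays increase with $a$. Condition (C1) holds because these prefixes contain the pieces of rank $b'$. Lemma 7(a) gives (C2), with $\varphi$ shifted by $2^\lambda$. The original lanes form a fleet of weight at most $k$ for (C3).

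In both cases, each old portion yields at most one new portion. In outcome 2 it yields at most $B$. This proves the bounds on the mass. □

### 3.4. Configurations of span one

**Proof of Lemma 6.** Write $S_a=2^a$, so that $U_a=16S_a$. Combine the functions of (C2) into one function $\varphi$, with $\varphi(s)=0$. A vehicle that is at $v$ at time $t$ has *offset* $t-\varphi(v)$.

For $v\in J_a$, let $\sigma(v)=\min\{D(v)-\varphi(v),U_a\}$. Every portion $P$ through $v$ has $0\le o_P(v)\le\sigma(v)$, and any visit with offset at most $\sigma(v)$ is on time.

Partition the customers by the group of their block and by $\lfloor4\sigma(v)/S_a\rfloor\in\{0,\dots,64\}$. This gives at most $65g$ restricted configurations, of total mass at most $65\mu$. Fix one, of mass $\mu'$. It satisfies (1), and there are numbers $\sigma_a\le U_a$ with
$$\sigma_a\le\sigma(v)<\sigma_a+S_a/4\qquad(v\in J_a).$$

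We will find $O(B(W+k)/\gamma)$ routes and mark portions of weight at most $\mu'/(65B)$. Every missed customer will lie on marked portions of weight at least $\gamma/2$. The lemma then follows by keeping the missed customers, together with the original portions that were marked in some restricted configuration.

For $u,v$ in one block, put
$$\ell(u,v)=\max\{0,\ \varphi(u)+d(u,v)-\varphi(v)\}.$$
Driving from $u$ to $v$ raises the offset by at most $\ell(u,v)$. If $u$ precedes $v$ on a portion $P$, then $\ell(u,v)\le|o_P(v)-o_P(u)|$.

*Step 1: a forest in each block.* Call an arc $(u,v)$ of a portion *red* if the portion has a customer $u'$ at or before $u$, and a customer $v'$ at or after $v$, with $\varphi(u')\ge\varphi(v')$. Give it the size $\ell(u,v)+\ell(v,u)$.

We claim that the red arcs of a portion in block $a$ have total size at most $6U_a$. Times increase along the portion, so the total decrease of $\varphi$ is at most the variation of the offset, hence at most $U_a$. Consider a level that is not a value of $\varphi$. If a red arc crosses it upwards, then some arc of the portion crosses it downwards. The level then has at most twice as many upward as downward crossings. Integrating over levels, the total increase of $\varphi$ on red arcs is at most $2U_a$. The claim follows from
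$$\ell(u,v)+\ell(v,u)\le2|o_P(v)-o_P(u)|+2\max\{0,\varphi(v)-\varphi(u)\}.$$

The *red interval* of $v$ on a portion is the maximal subpath of red arcs containing $v$, possibly just $v$. Call $Z\subseteq J_a$ *settled* if it has a *witness*: a customer whose red interval lies in $Z$ on portions of weight at least $\gamma/2$. Supersets of settled sets are settled. By (C1), the red arcs with exactly one end in a nonempty unsettled set have weight at least $\gamma/2$.

Start from singletons and scan the red arcs by increasing size. Add an arc as an undirected edge if it joins two components of which at least one is unsettled. Each addition lowers the number of unsettled components. No arc that has been scanned leaves an unsettled component, so all final components are settled.

Moreover, the number of chosen edges of size above $z$ is at most the number of unsettled components after all sizes up to $z$ have been scanned. This is at most $4/\gamma$ times the weight of the red arcs of size above $z$. Integrating over $z$, the forest has size at most $24U_a\mu_a/\gamma$, where $\mu_a$ is the weight of the portions in block $a$.

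*Step 2: an integral flow.* Choose one witness in each component. On every portion, keep only the chosen witnesses whose red interval on that portion lies in their own component. Two of them on the same portion are separated by an arc that is not red, so $\varphi$ strictly increases from the first to the second. The shortened lanes, started at $s$, therefore form an acyclic network. Scaled by $2/\gamma$, they give a flow of value at most $2k/\gamma$ that sends at least 1 through every chosen witness.

Give a move $(u,v)$ inside block $a$ the *cost* $\ell(u,v)/U_a$. Give a move of a shortened lane that enters a block the cost 1. In either case, a move ending in block $a$ raises the offset by at most $U_a$ times its cost. For an entering move this holds because the lane's offsets are nonnegative at its start and at most $U_a$ at its end.

The flow costs at most $4\mu'/\gamma$. By integrality of minimum cost flows, we find at most $\lceil2k/\gamma\rceil$ paths from $s$ that cover the witnesses and cost no more. At one occurrence of each witness, insert a closed walk that traverses every edge of its tree in both directions. We call the resulting walks *tracks*. They cover all customers, visit the blocks in increasing order, and cost at most $28\mu'/\gamma$ in total.

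Cut each track greedily into *stints*: maximal runs inside one block $a$ whose moves have total $\ell$-value at most $S_a/4$. Each stint can be charged to an entering move, or to cost at least $1/64$ since the start of the previous stint. So there are $O(\mu'/\gamma)$ stints.

*Step 3: anchors.* Every portion has a *load*, initially 0, and is *full* once its load reaches a threshold $\beta$. Process the stints in any order.

The *anchor* of a stint is its first customer that lies on non-full portions of weight $w\ge\gamma/2$. The stint *draws* a total weight of 1 from these portions in equal shares, and each of their loads grows by $1/w\le2/\gamma$. Delete the part of the stint before the anchor, or the whole stint if it has no anchor.

The weight drawn from a portion is its load times its own weight, and no load exceeds $\beta+2/\gamma$. Mark the full portions. Their weight is at most the number of stints divided by $\beta$. This is at most $\mu'/(65B)$ for a suitable $\beta=\Theta(B/\gamma)$. Every deleted customer lies on marked portions of weight at least $\gamma/2$, as promised.

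Let each remaining stint of block $a$ leave its anchor with offset $\sigma_a-S_a/2$ and proceed without waiting. Its offsets never exceed $\sigma_a-S_a/4$, so all its visits are on time.

*Step 4: exchanging vehicles.* We construct a fleet that performs every remaining stint with weight 1. Multiply the fleet of (C3) by $\beta+2/\gamma$ and call its vehicles *couriers*. The bound on the loads lets us assign each draw from a portion to couriers performing that portion, so that no courier is drawn twice in one block. In addition, start vehicles of weight 1 on every track.

At each anchor, the vehicles exchange roles. The drawn couriers perform the stint and continue along its track. The vehicles arriving along the track take over the couriers' duties in all later blocks. There is one exception. If the track has cost more than $m$ since its previous anchor, or since $s$, those duties go to new vehicles sent directly from the depot. This happens at most $28\mu'/(\gamma m)\le28k/\gamma$ times.

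We claim that a courier drawn in block $a$ is at most $S_a/4$ behind its timetable from (C3). Suppose this holds up to block $a$. A courier drawn from $P$ at an anchor $v$ then arrives with offset at most
$$o_P(v)-S_a+S_a/4\le\sigma(v)-3S_a/4<\sigma_a-S_a/2,$$
in time for the stint.

Outside the exception, the vehicles arriving along the track had offset at most $U_a$ at the previous anchor, or at $s$. They reach $v$ with offset at most $(m+1)U_a$. The timetable they take over has offset at least $-S_a$ at $v$. So they are at most $(m+2)U_a$ late, which by (1) is at most $S_{a'}/4$ for every later block $a'$. New vehicles from the depot are not late at all. The claim follows by induction.

This fleet has weight
$$(\beta+2/\gamma)W+O(k/\gamma)=O(B(W+k)/\gamma),$$
and each vehicle performs stints of strictly increasing blocks.

Say that one stint precedes another if it lies in an earlier block and a vehicle finishing it can start the other on time. This is a partial order. Each vehicle performs at most one stint of an antichain, so no antichain is larger than the weight of the fleet. By Dilworth's theorem, the stints can be partitioned into at most that many chains, and bipartite matching finds such a partition.

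Every stint can be started on time from the depot, since some vehicle performs it. Each chain therefore gives a punctual route, once waiting and repeated visits are removed. □

## 4. Finding one profitable route

**Proof of Theorem 3.** Every single customer can be served on time. By scaling and rounding, we may thus assume that profits are integers of size at most $2n$, at the loss of a factor 2.

A *plan* is a walk from $s$, divided into consecutive *legs* that are given disjoint, increasing intervals of deadlines. A leg with interval $I$ that ends at $w$ at time $T$ *collects* those of its customers $v$ for which
$$D(v)\in I\qquad\text{and}\qquad T\le D(v)+d(v,w).\tag{3}$$
Such a customer is visited by time $T-d(v,w)\le D(v)$, and no other leg collects it. Shortcutting a plan to its collected customers gives a punctual route.

*A good plan exists.* Fix an optimal route, with arrival times $t(\cdot)$. The *excess* of a subpath is its length minus the distance between its ends. It is monotone under inclusion and at most $R$.

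Put $u_0=s$, and let $u_{j+1}$ be the first node such that the subpath from $u_j$ to $u_{j+1}$ has excess at least $(3/2)^j$. *Segment $j$* runs from $u_j$ to the predecessor of $u_{j+1}$, or to the end of the route. There are $O(\log R)$ segments, and segment $j$ has excess $e_j<(3/2)^j$.

Driving directly from $u_{j-2}$ to $u_{j-1}$ to $u_j$ saves at least $e_j$, because $4/9+2/3>1$. By integrality, $e_0=0$, and driving directly from $u_0$ to $u_1$ saves at least $1\ge e_1$.

Keep the segments of the most profitable residue class modulo 3, and replace the others by direct edges. Let $w$ be the last node of a kept segment $j$. It is now reached at a time $T$ satisfying
$$T\le t(w)-e_j\le t(v)+d(v,w)\le D(v)+d(v,w)\tag{4}$$
for every customer $v$ of the segment.

Renumber the kept segments $0,\dots,q-1$. Let $T_i$ be the new starting time of segment $i$, and put $T_i=\infty$ for $i\ge q$. A customer $v$ of segment $i$ has $D(v)\in[T_j,T_{j+1})$ for some $j\ge i$. Its *class* is the least $z\ge0$ with $\lfloor i/2^z\rfloor=\lfloor j/2^z\rfloor$. There are $O(\log\log R)$ classes, and each is collected by one plan:

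- For class 0, end a leg at the end of each segment $i$, with interval $[T_i,T_{i+1})$. Then (4) gives (3).
- For class $z\ge1$, the indices $i$ and $j$ lie in the lower half $[i_0,i_1)$ and the upper half $[i_1,i_2)$ of a dyadic interval of length $2^z$. For each such dyadic interval, end a leg at the end of segment $i_1-1$, with interval $[T_{i_1},T_{i_2})$. It ends by time $T_{i_1}\le D(v)$, so (3) holds.

*A nearly best plan can be found.* We use dynamic programming. A state $(w,\theta,p)$ stores the earliest finishing time found for a plan that ends at $w$, uses deadlines up to $\theta$, and collects profit at least $p$. Here $\theta$ is 0 or a deadline, and the initial state $(s,0,0)$ has time 0.

To add a leg, try every end node $w'$, deadline $\theta'>\theta$, target profit $p'$, and bound $T'\in\{D(v)+d(v,w'):v\in V\}$. Give profit only to customers with $\theta<D(v)\le\theta'$ and $T'\le D(v)+d(v,w')$. Orienteering with prescribed endpoints has a 3-approximation [7]. Run it inside a binary search on the length bound, to find a $w$–$w'$ path of profit at least $p'$. Accept the path if the extended plan finishes by time $T'$.

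Now fix any plan. Legs that collect no profit can be merged into the next leg, or dropped at the end. For a leg that collects profit $\pi>0$, take $p'=\lceil\pi/3\rceil$, and let $T'$ be the minimum of $D(v)+d(v,w')$ over its collected customers. The orienteering algorithm reaches profit $p'$ for every length bound at least the length of this leg. So the binary search returns a path that is no longer.

By induction over the legs, the dynamic program is never later than the fixed plan, and it collects at least a third of its profit. □

## 5. Applications

**Corollary 9.** *For integer data and demands that each fit into one vehicle, the guarantee of Theorem 1 also holds for:*

1. *the School Bus Problem with capacities and individual regret bounds of at most $R$;*
2. *CDRP with service times and a common time $H$ by which all vehicles must return to the depot;*
3. *CDRP with any fixed number of capacity constraints, with or without split deliveries.*

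**Proof.** For 1, let $D(v)$ be $d(s,v)$ plus the regret bound of $v$.

For 2, let $\tau(v)$ be the service time of $v$, with $\tau(s)=0$, and let deadlines refer to the start of service. By the triangle inequality, the return constraint amounts to replacing $D(v)$ by $\min\{D(v),H-\tau(v)-d(v,s)\}$. Then use the metric $2d(u,v)+\tau(u)+\tau(v)$ for $u\ne v$, and the deadlines $2D(v)+\tau(v)$. The feasible routes are unchanged, and the slacks at most double.

For 3, cut the routes for one capacity constraint after another, as in the proof of Theorem 1. The lower bounds used there remain valid when deliveries may be split. □

Our bound depends on the size of the numbers. It is $(\log n)^{o(1)}$ whenever $R$ is at most quasi-polynomial in $n$, but it does not improve on the greedy algorithm when $R$ is exponential in $n$. We prove no lower bound here, and we do not know whether a ratio polynomial in $\log\log R$ is possible for individual deadlines.
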